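# Factoring a Classifier into Orthogonal Primes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two features are orthogonal if together they parametrize the data and they are independent given the label. Xu et al. (2022) showed how to obtain the classifier of one from the classifier of the other, and observed that such pairs are not unique. We determine all of them when the Bayes classifier is real analytic, is bounded away from zero, and meets a first-order rank condition. The data then have a unique decomposition into *prime variables*, every orthogonal pair is a partition of the primes, and classifier orthogonalization is set difference. We need no genericity, no parametric model and no knowledge of the block sizes. The rank condition can hold with $d+1$ classes in dimension $d$, where the variability conditions of nonlinear ICA need $2d+1$. The main tool is a refinement of the Titchmarsh–Lions theorem: if two convolutions of compactly supported probability measures agree, the convex hulls of their factors' supports have a common Minkowski refinement.

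## 1 Introduction

Editing one attribute of an image, or predicting without a sensitive one, presupposes that the data can be cut into that attribute and everything else. Xu, He, Shen and Jaakkola (2022) made this cut precise. They call $Z_1$ and $Z_2$ *orthogonal* if the data $X$ are a diffeomorphic image of $(Z_1,Z_2)$ and the two are independent given the label $Y$. They showed that the Bayes classifier of $Z_2$ can be computed from the full classifier $w_x$ and the *principal classifier* $w_1$ of $Z_1$, and wrote it as $w_x\setminus w_1$. Their guarantees assume that such a pair exists, and they note that one distribution may have many. This leaves three questions. Which classifiers can be subtracted? How are different cuts related? Does $w_1$ determine the directions that should be held fixed?

The linear case suggests that there is no tidy answer. If the classes are Gaussians $\mathcal N(\mu_y,\sigma_y^2I)$, every linear subspace and its perpendicular form an orthogonal pair. The non-linear case adds further ambiguities. For example, if $A$ and $B$ are independent gamma variables with a common scale in each class, then $(A,B)$ and $(A+B,A/B)$ are both orthogonal pairs (Lukacs, 1955).

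In these examples the likelihood ratios between classes are unbounded. We show that the ambiguity disappears when the classes *overlap*, meaning that every class has probability at least some $\kappa>0$ at every point. Under analyticity and a rank condition, there are then canonical prime variables $Z^1,\dots,Z^k$. The principal classifiers are exactly the $2^k$ Bayes classifiers $w_I$ that use a subset $I$ of the primes, and

$$w_x\setminus w_I=w_{\{1,\dots,k\}\setminus I}.$$

The proof has to be global, since a problem with overlap can look exactly Gaussian near each point. We factor the Laplace transform of the logit distribution by its complex zeros. The factors need not come from probability measures, but we show that each still defines a convex set. The curvature of these sets forces any two orthogonal pairs to be compatible.

We give three uses of the primes. In *style transfer*, the principal classifier determines the edit of each individual sample. In *fairness*, every attribute has a unique largest orthogonal variable that it ignores. In *nonlinear ICA*, blocks of unknown number and size are identifiable without second-order variability.

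## 2 Notations and Definition

**Symbols.** The label $Y$ takes values in $\{1,\dots,C\}$, and $m=C-1$. The data space $\mathcal X$ is a connected real analytic manifold of dimension $d$, possibly with corners. Examples are $\mathbb R^d$, spheres, tori, closed balls and their products. Charts take values in $[0,\infty)^p\times\mathbb R^{d-p}$, and analytic maps extend analytically across the boundary. A *stratum* is a connected component of the set where a given number of boundary coordinates vanish. A *face* is the closure of a stratum. Faces are assumed to be embedded submanifolds with corners, a property that passes to factors.

**Distributions.** The law of $X$ is any Borel probability measure with full support. We write $P_y$ for the law of $X$ given $Y=y$. The full classifier is $w_x(x)_y=\Pr(Y=y\mid X=x)$. Its *logit map* $L:\mathcal X\to\mathbb R^m$ is

$$L(x)_y=\log\frac{w_x(x)_y/p_Y(y)}{w_x(x)_C/p_Y(C)}=\log\frac{dP_y}{dP_C}(x).$$

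We assume throughout that $L$ is real analytic, as it is for a network with tanh, softplus or GELU activations. The classes *overlap* if $L$ is bounded. This is equivalent to a positive lower bound on $w_x$, and it is automatic when $\mathcal X$ is compact.

**Definition 1 (Orthogonal decomposition).** Random variables $Z^1,\dots,Z^k$ form an *orthogonal decomposition* if

1. $X=f(Z^1,\dots,Z^k)$ for a diffeomorphism $f:\mathcal Z^1\times\dots\times\mathcal Z^k\to\mathcal X$, and
2. they are mutually independent given $Y$.

The decomposition is *analytic* if $f$ is. An *orthogonal pair* $(Z_1,Z_2)$ is a decomposition with two members, either of which may be constant. Two variables are *equivalent* if they differ by a diffeomorphism.

**Remark.** For two members this is the definition of Xu et al., except that we allow latent spaces that are not Euclidean.

In terms of logits, their construction reads as follows.

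**Proposition 1.** *For an orthogonal pair, the logits $L_i$ of the Bayes classifiers $w_i$ of $Z_i$ have versions such that $L(x)=L_1(z_1(x))+L_2(z_2(x))$ for all $x$. If $L$ is bounded, so are $L_1$ and $L_2$.*

Thus $w_x\setminus w_1$ is the classifier with logits $L-L_1$. All proofs are in Appendix B, and the geometric lemmas they use are in Appendix A.

## 3 Constructing the Prime Classifiers

### 3.1 Prime factorization

Let $r$ be the maximal rank of the Jacobian $dL$. We say that $L$ has a *peak* if, for a non-null set of $\theta\in\mathbb R^m$, the function $\theta\cdot L$ attains its supremum at a point where $dL$ has rank $r$. Under overlap, it suffices that a single $\theta\cdot L$ has a well-separated maximum at such a point. Every map of constant rank on a compact manifold without boundary has a peak.

For $I\subseteq\{1,\dots,k\}$, write $Z^I=(Z^a)_{a\in I}$, and let $w_I$ be the Bayes classifier of $Z^I$.

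**Theorem 1 (Unique factorization).** *Assume that the classes overlap and that one of the following holds.*

*(a) $\mathcal X$ has no boundary, $r=d$, and $L$ has a peak. In this case decompositions are taken to be analytic.*

*(b) $\mathcal X$ is compact and $dL$ is injective everywhere. In this case decompositions need only be $C^1$.*

*Then there is an analytic orthogonal decomposition into non-constant variables $Z^1,\dots,Z^k$, with $k\le d$, such that every orthogonal pair is equivalent to $(Z^I,Z^{I^c})$ for exactly one $I$. It is unique up to order and equivalence.*

We call the $Z^a$ *prime variables* and their Bayes classifiers *prime classifiers*. Every $(Z^I,Z^{I^c})$ is an orthogonal pair, so the theorem lists all pairs. The logits of $w_I$ are the sum of those of its primes, which gives $w_J\setminus w_I=w_{J\setminus I}$ whenever $I\subseteq J$.

Apart from full support, the hypotheses place no condition on the law of $X$. Case (a) can hold with $d+2$ classes, and case (b) with $d+1$.

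Data often have more dimensions than there are classes. The variables then need not be unique, but the classifiers still factor.

**Theorem 2.** *Assume that $\mathcal X$ has no boundary, the classes overlap, and $L$ has a peak. The rank $r$ may be smaller than $d$. Then there are $k\le r$ analytic features $Z^a=\ell^a(X)$, mutually independent given $Y$, such that every analytic orthogonal pair has $w_1=w_I$ and $w_2=w_{I^c}$ for some $I$. In particular, these pairs yield at most $2^r$ principal classifiers, whatever the dimension of the data.*

### 3.2 Refinement of supports

Two orthogonal pairs give an identity $L_1+L_2=L_1'+L_2'$ whose summands on each side are independent under $P_C$. Their laws therefore satisfy $\mu_1*\mu_2=\mu_1'*\mu_2'$, and overlap makes all four compactly supported. The measures need not have a common refinement. Their convex hulls always do.

**Theorem 3 (Refinement of supports).** *Let $\mu_1,\mu_2,\mu_1',\mu_2'$ be compactly supported probability measures on $\mathbb R^m$ with $\mu_1*\mu_2=\mu_1'*\mu_2'$. Let $K_i$ and $K_j'$ be the convex hulls of their supports. Then there are compact convex sets $K_{ij}$ such that*

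$$K_i=K_{i1}+K_{i2},\qquad K_j'=K_{1j}+K_{2j}\qquad(i,j\in\{1,2\}).$$

This theorem needs no smoothness. It does not follow from $K_1+K_2=K_1'+K_2'$ alone. A regular hexagon is a sum of two triangles and also the sum of a rhombus and a segment, and these two sums have no common refinement.

The link to Theorem 1 is through support functions. At a peak, the Hessian of the support function of $K_i$ has its range in $\operatorname{im}dL_i$. The Hessian for $K_{ij}$ is positive semidefinite and lies below those for $K_i$ and $K_j'$. Its range therefore lies in $\operatorname{im}dL_i\cap\operatorname{im}dL_j'$. This splits the tangent space into four parts, and analytic continuation turns the split into a global product. In case (b) the maxima may lie on the boundary, and a further rigidity argument carries the product into the interior.

### 3.3 Alternative method: local differentiation

The usual route to identifiability differentiates $L_1+L_2=L_1'+L_2'$ twice at a point. It requires enough classes to make the first and second derivatives linearly independent. The first example below shows that no local argument can give Theorem 1. Together, the examples show that overlap, the rank condition and connectedness are each needed.

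**Overlap.** Take $d+2$ Gaussian classes $\mathcal N(\mu_y,\sigma_y^2I)$ on $\mathbb R^d$, $d\ge2$, with affinely independent natural parameters. Then $L$ is an invertible affine image of $(x,|x|^2)$, so it has rank $d$ and a peak. Yet every rotation of the coordinates is an orthogonal decomposition. Now truncate all classes to $(-1,1)^d$. The local equations, and their rotated solutions, are unchanged up to constants. But overlap holds, and Theorem 1(a) gives uniqueness.

**Rank at the extremes.** Let $\mathcal X=\{(s,t)\in\mathbb C^2:|s|=|t|=1\}$ and $C=3$. Let $P_3$ be uniform and $L=2s+t+\text{const}\in\mathbb C=\mathbb R^2$. Then $dL$ is injective except where $t=\pm s$. Put

$$\Phi(s,t)=(\omega\bar s,\omega\bar t),\qquad\omega=\frac{2s+t}{2\bar s+\bar t}.$$

In the coordinates $(\arg(2s+t),\arg(t/s))$, the map $\Phi$ negates the second angle. It preserves $L$ and $P_3$, so the components of $\Phi(X)$ form a second orthogonal pair. The component $\omega\bar s$ equals $s$ when $t=\pm s$ but not when $t=is$. Hence it is a function of neither $s$ nor $t$ alone. Full rank almost everywhere is therefore not enough.

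**Connectedness.** Let $\mathcal X=\{0,\dots,5\}$, let $P_2$ be uniform, and let $L(x)=x+\text{const}$. The decompositions $\{0,1,2\}+\{0,3\}$ and $\{0,1\}+\{0,2,4\}$ have no common refinement.

## 4 Prime Classifiers for Controlled Style Transfer

Xu et al. show that their adversarial objective identifies the *distribution* of transferred samples. To control a single sample, one needs the map $(x,x')\mapsto f(z_1(x'),z_2(x))$, which gives $x$ the style of $x'$ and keeps its content. This map is defined through unobserved variables.

**Corollary 1.** *Under the hypotheses of Theorem 1, two orthogonal pairs with the same principal classifier are equivalent, and so define the same transfer map.*

## 5 Prime Classifiers for Fairness

The equalized odds guarantee of Xu et al. requires the sensitive attribute itself to have an orthogonal variable. The primes give a canonical substitute for every attribute.

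**Corollary 2.** *Under the hypotheses of Theorem 1, let $u$ be any measurable function on $\mathcal X$. There is a smallest set $I$ such that $u$ is a function of $z^I$. The classifier $w_x\setminus w_I$ satisfies equalized odds with respect to $u(X)$. If $(Z_1,Z_2)$ is any orthogonal pair in which $z_1$ determines $u$, then $Z_2$ is a function of $Z^{I^c}$.*

Taking $u$ to be an arbitrary trained classifier gives a unique meaning to the directions orthogonal to it. If $u$ depends on every prime, there are none.

## 6 Prime Classifiers for Nonlinear ICA

Call a non-constant variable *indecomposable* if it admits no orthogonal pair with two non-constant members. Scalar variables are indecomposable.

**Corollary 3.** *Under the hypotheses of Theorem 1, any two orthogonal decompositions into indecomposable variables agree up to a permutation and blockwise diffeomorphisms. In particular, the number of blocks and their dimensions are identifiable.*

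## 7 Related Works

**Identifiable representations.** Linear ICA and independent subspace analysis are identifiable up to their Gaussian part (Comon, 1994; Theis, 2006). Nonlinear ICA is not identifiable without further information (Hyvärinen & Pajunen, 1999). With a label, Hyvärinen et al. (2019) prove identifiability under a second-order variability condition that needs $2d+1$ values, and Setlur et al. (2020) treat blocks of a known common size with the same count. Other results restrict the sources to exponential families (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020) or the mixing to triangular maps (Montagna & Locatello, 2026). These works require neither analyticity nor overlap. With those two assumptions, Theorem 1 needs only a first-order rank condition.

**Independence-preserving maps.** Two orthogonal pairs differ by a map that preserves independence for a family of laws. Sasada & Uozumi (2024) relate the classical planar examples to Yang–Baxter maps. Gyotoku (2026) studies them through web geometry and gives examples that depend on arbitrary functions. The underlying local geometry goes back to Lie's double translation surfaces (see Agostini et al., 2020). Theorem 1 excludes such ambiguities in every dimension without classifying them.

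**Supports of convolutions.** The theorem of Titchmarsh (1926) and Lions (1952) says that convex hulls of supports add under convolution. For measures on a lattice, Theorem 3 follows from unique factorization of Laurent polynomials and Ostrowski's additivity of Newton polytopes. We have not found the general statement in the literature. Factoring transforms by their zero sets is familiar from phase retrieval (Sanz & Huang, 1983). Our use of plurisubharmonic scaling limits follows Hörmander (1983, Chapter 16), and the final convexity step is a form of the argument of Plancherel & Pólya (1937).

**Unique decomposition.** Theorem 1 is analogous to the decomposition theorems for Riemannian manifolds (de Rham, 1952) and for direct sums of convex bodies (Gruber, 1970). Encoding a product by a binary operation, and a common refinement by the commutation of two such operations, comes from universal algebra (Chang et al., 1964).

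## 8 Conclusion

Under overlap, analyticity and a first-order rank condition, a classification problem factors uniquely into primes, and its orthogonal classifiers form a finite Boolean algebra. We do not know whether this remains true for classifiers that are merely smooth, or on $\mathbb R^d$ when the logit map is a bounded immersion without a peak. Theorems 1 and 2 also require more classes than the rank of the logit map, so they say nothing substantial about binary labels.

## A More properties of splittings

This appendix involves no probability. Let $M$ be a connected analytic manifold with corners, and let $L:M\to\mathbb R^m$ be analytic. A *splitting* is a $C^1$ diffeomorphism $M\cong\mathcal Z_1\times\mathcal Z_2$ under which $L=L_1(z_1)+L_2(z_2)$. We use the following notation.

- A *$\mathcal Z_1$-slice* is a set $\mathcal Z_1\times\{z_2\}$, and similarly for $\mathcal Z_2$.
- The operation $x\circ x'=(z_1(x),z_2(x'))$ determines the splitting up to equivalence.
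- $\Pi_1$ and $\Pi_2$ are the complementary projections of $TM$ onto the two factors, so $dL_i=dL\,\Pi_i$.
- $T_i(x)=\operatorname{im}dL_i(x)\subseteq\mathbb R^m$. This subspace depends only on $z_i(x)$.

Diffeomorphisms preserve strata, and the strata of a product are products of strata. Hence a splitting restricts to a splitting of every stratum and every face.

For a second splitting we use primed symbols and the operation $*$. A *common refinement* is an analytic product structure $M\cong\prod_{i,j}\mathcal Z_{ij}$, under which $L$ is additive, whose groupings by rows and by columns are the two splittings.

**Lemma 1.** *Fix an analytic splitting and an analytic map $\ell:M\to\mathbb R^m$. Suppose that, on a nonempty open set, $T_1\cap T_2=0$ and $d\ell\,\Pi_i$ takes values in $T_i$ for $i=1,2$. Then $\ell=\ell_1(z_1)+\ell_2(z_2)$ on $M$.*

*Proof.* Let $\partial_i$ be a coordinate vector field on $\mathcal Z_i$. On the open set, $\partial_1\ell$ lies in $T_1$, which does not vary with $z_2$. So $\partial_2\partial_1\ell\in T_1$. By symmetry it also lies in $T_2$, so it vanishes. By analyticity all mixed derivatives vanish on $M$. Both factors are connected, so $\ell$ is additive. ∎

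**Lemma 2.** *Suppose that $dL$ is injective somewhere, and that two analytic splittings satisfy $\Pi_1\Pi_1'=\Pi_1'\Pi_1$ on a nonempty open set. Then they have a common refinement.*

*Proof.* By analyticity the projections commute everywhere, so each $\Pi_i\Pi_j'$ is a projection of constant rank $d_{ij}$. Since $dL_j'\,\Pi_i=dL\,\Pi_i\Pi_j'$ takes values in $T_i$, Lemma 1 gives

$$L_j'=L_{1j}+L_{2j},\qquad dL_{ij}=dL\,\Pi_i\Pi_j'.$$

Let $o$ be an interior point where $dL$ is injective. Choose $d_{ij}$ components $t_{ij}$ of $L_{ij}$ with independent differentials at $o$. Together they form a chart in which $z_i$ is equivalent to $(t_{i1},t_{i2})$ and $z_j'$ to $(t_{1j},t_{2j})$. For four points near $o$ we therefore have

$$(x_{11}*x_{12})\circ(x_{21}*x_{22})=(x_{11}\circ x_{21})*(x_{12}\circ x_{22}),\tag{1}$$

because both sides take the block $t_{ij}$ from $x_{ij}$. Both sides are analytic on the connected space $M^4$, so (1) holds everywhere.

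Identify $\mathcal Z_i$ and $\mathcal Z_j'$ with their slices through $o$, and put $\mathcal Z_{ij}=\mathcal Z_i\cap\mathcal Z_j'$. The set $\mathcal Z_{11}$ is a fiber of $(z_2,z_2')$. This map has constant rank, since the kernel of its differential is $\operatorname{im}\Pi_1\Pi_1'$. On this fiber $z_2$ and $z_2'$ are interior points. So the boundary conormals annihilate $\operatorname{im}\Pi_2+\operatorname{im}\Pi_2'$, and they remain independent on $\operatorname{im}\Pi_1\Pi_1'$. Thus $\mathcal Z_{11}$, and likewise each $\mathcal Z_{ij}$, is an analytic submanifold with corners.

By (1), $(x\circ o)*(x'\circ o)=(x*x')\circ o$. Hence $\mathcal Z_1$ is closed under $*$, which means that it is a product set in the coordinates $(z_1',z_2')$. So $*$ maps $\mathcal Z_{11}\times\mathcal Z_{12}$ diffeomorphically onto $\mathcal Z_1$. The same argument applies to the other three slices. The map (1), restricted to $\prod\mathcal Z_{ij}$, is then a diffeomorphism onto $M$, and its two expressions give the two groupings. Finally, $L=\sum L_{ij}$ is additive. ∎

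In the next two lemmas, $M$ is compact and $L$ is an immersion. For a factor $\mathcal A$, we identify $T_a\mathcal A$ with its image under $dL_{\mathcal A}$ in $\mathbb R^m$.

**Lemma 3.** *(i) Every splitting $M=\mathcal A\times\mathcal B$ is equivalent to an analytic one. (ii) If $\mathcal B$ has no boundary, the splitting is determined by any one of its $\mathcal B$-slices.*

*Proof.* (i) Fix $(a_0,b_0)$. For each $\theta$ in a basis of $(T_{a_0}\mathcal A)^\perp$, let $b_\theta$ maximize $\theta\cdot L_{\mathcal B}$, and let $\mathcal B_\theta$ be the stratum containing it. Then $\theta$ is normal to the face $\mathcal A\times\overline{\mathcal B_\theta}$ at $x_\theta=(a_0,b_\theta)$. Faces of $M$ are analytic. So there is an analytic function $\psi_\theta$ near $L(x_\theta)$, with gradient $\theta$ there, that vanishes on the image of a neighborhood of $x_\theta$ in this face. The equations

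$$\psi_\theta\big(t+L_{\mathcal B}(b_\theta)\big)=0\tag{2}$$

define an analytic manifold germ $\Sigma$ with tangent space $T_{a_0}\mathcal A$. It contains $L_{\mathcal A}(a)$ for all $a$ near $a_0$. Construct $\Sigma'$ at $b_0$ in the same way.

Addition embeds the germ $\Sigma\times\Sigma'$ analytically in $\mathbb R^m$. So near $(a_0,b_0)$, the summands $L_{\mathcal A}$ and $L_{\mathcal B}$ are analytic functions of $L$. The operation $\circ$ is continuous and satisfies $L(x\circ x')=L_{\mathcal A}(x)+L_{\mathcal B}(x')$. Since $L$ has local analytic left inverses, $\circ$ is analytic. The slices through an interior point $o$ are fibers of the constant-rank maps $x\mapsto o\circ x$ and $x\mapsto x\circ o$, and they are transverse to the faces. They are therefore analytic, and $\circ$ identifies their product with $M$.

(ii) Suppose that a second splitting shares the slice $\{a_0\}\times\mathcal B$. Normalize both first summands to vanish on it. Each face used above is now $M$ itself, and each $x_\theta$ lies on the shared slice. Hence the first summand of the second splitting also satisfies (2). Both second summands lie locally in $\Sigma'$, which is the image of the slice. The summands therefore agree near $(a_0,b_0)$. So do the two operations, and by analyticity they agree everywhere. ∎

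We will use the following consequence of Sard's theorem.

**(S)** If $\iota$ is an analytic immersion of a manifold without boundary into a Euclidean space, then $\theta\cdot\iota$ is a Morse function for almost every $\theta$. A nondegenerate critical point $q(\theta)$ depends analytically on $\theta$. The map $q$ is a submersion, because $Dq=-\nabla^2(\theta\cdot\iota)^{-1}d\iota^{\top}$.

**Lemma 4.** *Let $M=\mathcal A\times\mathcal B=\mathcal E\times\mathcal V$ be analytic splittings in which $\mathcal B$ and $\mathcal V$ have no boundary. Suppose that, for some $a_0$, the $\mathcal B$-coordinate is constant on each $\mathcal V$-slice that meets $\{a_0\}\times\mathcal B$. Then $M=\mathcal U\times\mathcal V\times\mathcal B$, with $L$ additive, $\mathcal A=\mathcal U\times\mathcal V$ and $\mathcal E=\mathcal U\times\mathcal B$.*

*Proof.* We may assume that $\mathcal B$ and $\mathcal V$ have positive dimension. Write $g(e,v)$ for the $\mathcal B$-coordinate.

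*Step 1: a base point.* The map $L_{\mathcal B}$ is an immersion modulo $T_{a_0}\mathcal A$. By (S), there is $\theta_0\perp T_{a_0}\mathcal A$ such that $\theta_0\cdot L_{\mathcal B}$ has a nondegenerate maximum $b_0$. Write $(a_0,b_0)=(e_0,v_0)$ and $N=(T_{e_0}\mathcal E)^\perp$. Then $g(e_0,\cdot)\equiv b_0$. Also $\theta_0\in N$, because $\theta_0$ is normal to $M$ at this point.

In a chart at $b_0$, put $\phi_\theta=\theta\cdot L_{\mathcal B}$ and $H_\theta=\nabla^2\phi_\theta(b_0)$. The symmetric matrix $H_\theta$ is linear in $\theta$, and $H_{\theta_0}$ is definite. Call $\theta\in N$ *good* if $H_\theta$ is invertible and $\theta\cdot L_{\mathcal V}$ is Morse. Since $\mathcal V$ is compact and immersed modulo $T_{e_0}\mathcal E$, good vectors form a dense open subset of $N$.

*Step 2: the leading term.* Let $e_s$, $0\le s\le1$, be a short segment in a chart, starting at $e_0$. Put $b_s=g(e_s,v_0)$. Suppose that $g(e_s,v)$ depends on $v$ for some $s$. By analyticity,

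$$g(e_s,v)-b_s=s^n\beta(v)+O(s^{n+1})$$

uniformly in $v$, where $n\ge1$, the map $\beta\not\equiv0$ is analytic, and $\beta(v_0)=0$.

Let $\theta$ be good, and let $v$ be a critical point of $\theta\cdot L_{\mathcal V}$. One exists by compactness. Let $\theta^s$ be the orthogonal projection of $\theta$ onto $(T_{e_s}\mathcal E)^\perp$. Then $\theta^s\cdot L_{\mathcal V}$ has a critical point $v^s\to v$. The vector $\theta^s$ is normal to $M$ at $(e_s,v^s)$, so

$$0=\nabla\phi_{\theta^s}\big(g(e_s,v^s)\big)=\nabla\phi_{\theta^s}(b_s)+s^nH_\theta\beta(v)+o(s^n).$$

The maps $\theta\mapsto-s^{-n}\nabla\phi_{\theta^s}(b_s)$ are linear and converge on good vectors. Hence they converge to a linear map $\Lambda$ on $N$, and

$$\beta(v)=\rho(\theta):=H_\theta^{-1}\Lambda\theta.\tag{3}$$

*Step 3: real poles.* By (3) and continuity, $|\rho|\le\max|\beta|$ wherever $H_\theta$ is invertible. Consider the rational map $t\mapsto\rho(\theta+t\theta_0)$. Its poles are roots of $\det(H_\theta+tH_{\theta_0})$, and these are real because $H_{\theta_0}$ is definite. The map is bounded on the real line, so it has no poles and is constant. Letting $t\to\infty$ gives $\rho(\theta)=\rho(\theta_0)$.

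By (S), the critical points of good vectors fill a nonempty open subset of $\mathcal V$. By (3), $\beta$ is constant there. So $\beta\equiv\beta(v_0)=0$, a contradiction. Thus $g(e,v)$ is independent of $v$ for $e$ near $e_0$, and by analyticity for all $e$. That is, $\Pi_{\mathcal B}\Pi_{\mathcal V}=0$.

*Step 4: conclusion.* Any $\theta\perp T_e\mathcal E$ is normal to $M$ at some point $(e,v)$, so $\theta\perp T_{g(e)}\mathcal B$. Hence $T_{g(e)}\mathcal B\subseteq T_e\mathcal E$, which says that $\Pi_{\mathcal V}\Pi_{\mathcal B}=0$. Lemma 2 applies, and the factor shared by $\mathcal B$ and $\mathcal V$ is a point. ∎

## B Proofs

### B.1 Proof for Proposition 1

Each $P_y$ is a product measure, so $L=L_1+L_2$ almost everywhere. Hence

$$L(x)+L(x')=L(x\circ x')+L(x'\circ x)$$

for $P_C\otimes P_C$-almost every pair. By continuity and full support, this holds for every pair. Fixing $x'=o$ writes $L(x)$ as the sum of $L(x\circ o)$ and $L(o\circ x)-L(o)$. These summands are bounded if $L$ is. By independence, they differ from $L_1$ and $L_2$ almost everywhere by constants. ∎

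### B.2 Proof for Theorem 3

We use two standard results. Here "psh" means plurisubharmonic.

**(D)** If $G$ is an entire function on $\mathbb C^m$ of order at most one with $G(0)\ne0$, then every divisor $D$ with $0\le D\le\operatorname{div}G$ is the divisor of an entire function of order at most one (Stoll, 1953; Lelong & Gruman, 1986, Chapter 3).

**(P)** A sequence of psh functions on $\mathbb C^m$ that is locally uniformly bounded above and vanishes at $0$ has a subsequence $u_n$ converging in $L^1_{\rm loc}$ to a psh function $u$. Moreover $\limsup u_n\le u$ at every point (Hörmander, 1983, Theorem 4.1.9).

The means of the four measures are the row and column sums of some $2\times2$ array of vectors. After translating, we may therefore assume that all means are zero. Let $G_i(\xi)=\int e^{\xi\cdot s}\,d\mu_i(s)$, define $G_j'$ likewise, and put $G=G_1G_2=G_1'G_2'$. For some $R$ we have $|G(\xi)|\le e^{R|\operatorname{Re}\xi|}$. By Jensen's inequality, $G\ge1$ on $\mathbb R^m$. Write $h_i$ and $h_j'$ for the support functions of $K_i$ and $K_j'$.

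*Step 1: factoring by zeros.* Define

$$D_{11}=\min(\operatorname{div}G_1,\operatorname{div}G_1'),\qquad D_{22}=\min(\operatorname{div}G_2,\operatorname{div}G_2'),$$

$$D_{12}=\operatorname{div}G_1-D_{11},\qquad D_{21}=\operatorname{div}G_1'-D_{11}.$$

These divisors are nonnegative and invariant under conjugation. Their row sums are $\operatorname{div}G_i$, and their column sums are $\operatorname{div}G_j'$.

By (D), $D_{ij}=\operatorname{div}E_{ij}$ for some $E_{ij}$ of order at most one. Multiplying by the exponential of an affine function, we arrange that $E_{ij}(0)=1$ and $\nabla E_{ij}(0)=0$. Hadamard's theorem, applied on lines through $0$, shows that a function of order at most one with this normalization is determined by its divisor. Hence

$$G_i=E_{i1}E_{i2},\qquad G_j'=E_{1j}E_{2j},\qquad E_{ij}(\bar\xi)=\overline{E_{ij}(\xi)}.$$

*Step 2: each factor $E=E_{ij}$ has exponential type.* Fix a real unit vector $\theta$, and let $\zeta_k$ be the zeros of $\zeta\mapsto G(\zeta\theta)$. None is real. By Jensen's formula, at most $eRt$ of them lie in $|\zeta|\le t$.

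On the right half-plane, $e^{-R\zeta}G(\zeta\theta)$ has modulus at most one, and at real $t>0$ it is at least $e^{-Rt}$. For any finite set of zeros in that half-plane, dividing by Blaschke factors gives

$$e^{-Rt}\le\prod_k\left|\frac{t-\zeta_k}{t+\bar\zeta_k}\right|.$$

Take logarithms, divide by $t$, and let $t\to0$. This gives $\sum\operatorname{Re}(1/\zeta_k)\le R/2$. The left half-plane is treated in the same way, so $\sum_k|\operatorname{Re}(1/\zeta_k)|\le R$.

By Hadamard's theorem, $E(\zeta\theta)=\prod(1-\zeta/\zeta_k)e^{\zeta/\zeta_k}$, where the product runs over a conjugation-invariant subfamily of the zeros. A conjugate pair contributes at most

$$\big(1+|\zeta|^2/|\zeta_k|^2\big)\exp\big(4|\zeta|\,|\operatorname{Re}(1/\zeta_k)|\big)$$

in modulus. The counting bound gives $\sum_k\log(1+|\zeta|^2/|\zeta_k|^2)\le\pi eR|\zeta|$. So $|E(\zeta\theta)|\le e^{c|\zeta|}$, with $c$ independent of $\theta$.

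By Cauchy's estimate, the homogeneous part of $E$ of degree $n$ is at most $(ec/n)^n$ on the real unit sphere. Polarization costs a factor of at most $n^n/n!$. Summing over $n$ gives

$$|E(\theta+i\eta)|\le e^{ec(|\theta|+|\eta|)}\qquad(\theta,\eta\in\mathbb R^m).$$

*Step 3: a homogeneous limit.* The functions $v_t(\xi)=t^{-1}\log|E(t\xi)|$ are psh, vanish at $0$, and are at most $2ec|\xi|$. They are therefore bounded in $L^1_{\rm loc}$. Put

$$u^T=\frac1{\log T}\int_1^Tv_t\,\frac{dt}t.$$

By (P), along some sequence $T\to\infty$ the four averages converge to psh functions $u_{ij}$. For $s>0$,

$$s^{-1}u^T(s\,\cdot)-u^T=\frac1{\log T}\Big(\int_T^{sT}-\int_1^s\Big)v_t\,\frac{dt}t\longrightarrow0\quad\text{in }L^1_{\rm loc}.$$

Psh functions that agree almost everywhere are equal. So each $u_{ij}$ is positively homogeneous of degree one and invariant under conjugation. It is also at most $2ec|\xi|$.

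The sum $u_{i1}+u_{i2}$ is the corresponding limit for $G_i$. Since $\log|G_i(\xi)|\le h_i(\operatorname{Re}\xi)$, the sum is at most $h_i(\operatorname{Re}\xi)$. For real $\theta$ we have $t^{-1}\log G_i(t\theta)\to h_i(\theta)$, so (P) gives equality on $\mathbb R^m$. The same holds for columns. The restrictions $h_{ij}=u_{ij}|_{\mathbb R^m}$ are therefore finite and satisfy

$$h_i=h_{i1}+h_{i2},\qquad h_j'=h_{1j}+h_{2j}.\tag{4}$$

*Step 4: the limits vanish on $i\mathbb R^m$.* Fix a real $\theta$. On the right half-plane, the function

$$u_{i1}(\zeta\theta)+u_{i2}(\zeta\theta)-h_i(\theta)\operatorname{Re}\zeta$$

is subharmonic, nonpositive, and zero at $\zeta=1$. So it vanishes identically. Two subharmonic functions with a harmonic sum are harmonic. Thus $u_{ij}(\zeta\theta)$ is harmonic there, homogeneous of degree one and conjugation-invariant. It must equal $h_{ij}(\theta)\operatorname{Re}\zeta$.

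Apply this to $-\theta$ as well. Off the imaginary axis, $u_{ij}(\zeta\theta)$ then agrees with a continuous function that vanishes on the axis. A subharmonic function is the limit of its averages over small discs, so $u_{ij}(i\theta)=0$.

*Step 5: convexity.* Write $u=u_{ij}$ and $h=h_{ij}$. For real $\theta$ and $\eta$, put

$$\psi(\zeta)=u(i\eta+\zeta\theta)-h(\theta)\operatorname{Re}\zeta.$$

This function is subharmonic, is bounded above by a multiple of $1+|\zeta|$, and vanishes on the imaginary axis. By homogeneity and upper semicontinuity,

$$\limsup_{t\to+\infty}\psi(t)/t=\limsup_{t\to+\infty}u(\theta+i\eta/t)-h(\theta)\le0.$$

For $\varepsilon>0$, apply the Phragmén–Lindelöf principle to $\psi-\varepsilon\operatorname{Re}\zeta$, first in the two right quadrants and then in the right half-plane. Letting $\varepsilon\to0$ gives $\psi\le0$ there. In particular $u(\theta+i\eta)\le h(\theta)$, so

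$$h(\operatorname{Re}\xi)=\sup_{\eta\in\mathbb R^m}u(\xi+i\eta).$$

The left side is upper semicontinuous, so this supremum of psh functions is psh. A psh function that depends only on $\operatorname{Re}\xi$ is convex. Each $h_{ij}$ is thus finite, convex and positively homogeneous, so it is the support function of a compact convex set $K_{ij}$. The theorem now follows from (4). ∎

### B.3 Proof for Theorem 1

We first turn Theorem 3 into a statement about tangent spaces.

**Lemma 5.** *Assume overlap, and let $S$ be a stratum of $\mathcal X$. Suppose that, for a non-null set of $\theta$, the supremum of $\theta\cdot L$ over $\mathcal X$ is attained in the set $\Omega\subseteq S$ where $d(L|_S)$ has maximal rank. Then the splittings of $S$ induced by any two analytic orthogonal pairs satisfy*

$$T_1\cap T_2=0\ \text{ on }\Omega,\qquad dL\,\Pi_1\Pi_1'=dL\,\Pi_1'\Pi_1\ \text{ on }S.$$

*Proof.* All differentials are taken on $S$. Write $T=\operatorname{im}dL=T_1+T_2$. Apply Theorem 3 to the laws of $L_i$ and $L_j'$ under $P_C$. By full support, $h_i(\theta)=\sup\theta\cdot L_i$ and $h_j'(\theta)=\sup\theta\cdot L_j'$. We obtain convex functions $h_{ij}$ satisfying (4).

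Cover $\Omega$ by countably many cube charts $(q,s)$ in which $L=\iota(q)$ for an analytic embedding $\iota$. By (S), for almost every $\theta$ all critical points of $\theta\cdot\iota$ are nondegenerate. They lie on countably many analytic branches $q(\theta)$. Hence there are a chart, a branch, and a set $\Theta$ of positive measure such that $x(\theta)=(q(\theta),s)$ is a global maximizer for all $\theta\in\Theta$ and all $s$.

A maximizer of $\theta\cdot L$ maximizes each summand. So for $\theta\in\Theta$,

$$L_i(x(\theta))\in\partial h_i(\theta),\qquad L_j'(x(\theta))\in\partial h_j'(\theta).$$

By Alexandrov's theorem (Rockafellar & Wets, 1998, Chapter 13), for almost every $\theta$ there are matrices $H_{ij}\succeq0$ with

$$\partial h_{ij}(\theta+\delta)\subseteq\nabla h_{ij}(\theta)+H_{ij}\delta+o(|\delta|).$$

Take such a $\theta\in\Theta$ that is also a density point of $\Theta$. Then

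$$H_{i1}+H_{i2}=D_\theta\big[L_i(x(\theta))\big],\qquad H_{1j}+H_{2j}=D_\theta\big[L_j'(x(\theta))\big].$$

The right sides have ranges in $T_i$ and $T_j'$, respectively. Since $H_{ij}\succeq0$, it follows that $\operatorname{im}H_{ij}\subseteq T_i\cap T_j'$. The sum $\sum H_{ij}=D_\theta[\iota(q(\theta))]$ has range $T$, because $q$ is a submersion.

The Hessian of $\theta\cdot L$ at $x(\theta)$ is the pullback by $dL$ of a definite form on $T$. It is block diagonal in both splittings. Thus $T_1\perp T_2$ and $T_1'\perp T_2'$ for this form. Altogether, at $x(\theta)$,

$$T=T_1\oplus T_2=T_1'\oplus T_2'=\bigoplus_{i,j}(T_i\cap T_j').\tag{5}$$

Since $q$ is a submersion and $s$ is arbitrary, (5) holds on a non-null subset of the chart. In particular, the maximal ranks of $dL_1$ and $dL_2$ add up to that of $dL$. Hence $T=T_1\oplus T_2$ with constant ranks on all of $\Omega$, and likewise for the second pair.

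The associated projections $Q_i$ and $Q_j'$ of $T$ are analytic on $\Omega$. They satisfy $Q_i\,dL=dL\,\Pi_i$ and $Q_j'\,dL=dL\,\Pi_j'$, and they commute wherever (5) holds. So the analytic form $dL(\Pi_1\Pi_1'-\Pi_1'\Pi_1)$ vanishes on a non-null set, and hence on $S$. ∎

We now show that the splittings of any two orthogonal pairs have a common refinement. In case (a), this follows from Lemma 5 with $S=\mathcal X$ and from Lemma 2. Steps 1–3 treat case (b), where both splittings are analytic by Lemma 3(i).

*Step 1: a refined face without boundary.* The space $\mathcal X$ is compact and has finitely many strata, so one of them satisfies the hypothesis of Lemma 5. By Lemma 2, the splittings have a common refinement on its closure. Let $S_0$ be a minimal face of that closure. It is compact and has no boundary, and

$$S_0=\prod_{i,j}S_{ij}=S_1\times S_2=S_1'\times S_2',\qquad S_i=S_{i1}\times S_{i2},\quad S_j'=S_{1j}\times S_{2j}.$$

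Fix $o\in S_0$. Each boundary hypersurface through $o$ comes from one factor $\mathcal Z_i$ and from one factor $\mathcal Z_j'$. We say that its boundary coordinate has *type* $ij$. Each face containing $o$ is obtained by releasing a subset of these coordinates from the constraint of being zero. Let $F_{ij}$ be the face obtained by releasing those of type $ij$.

*Step 2: refinement on each $F_{ij}$.* By symmetry it suffices to treat

$$F_{11}=\mathcal A\times S_2=\mathcal A'\times S_2',$$

where $\mathcal A$ and $\mathcal A'$ are faces of $\mathcal Z_1$ and $\mathcal Z_1'$. Apply Lemma 4 with $\mathcal B=S_2$, $\mathcal E=\mathcal A'\times S_{22}$ and $\mathcal V=S_{12}$. Its hypothesis holds for any $a_0\in S_1$, by Step 1. We obtain

$$F_{11}=\mathcal U_{11}\times S_{12}\times S_{21}\times S_{22},$$

and the grouping by rows is the first splitting. The grouping by columns shares its $S_2'$-slice through $o$ with the second splitting. By Lemma 3(ii), it is the second splitting. In the same way, each $F_{ij}$ has a common refinement in which $S_{ij}$ is replaced by a factor $\mathcal U_{ij}$. We identify $\mathcal U_{ij}$ with its slice through $o$.

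*Step 3: assembling the faces.* Releasing types $11$ and $12$ gives the face $\mathcal Z_1\times S_2$. By Step 2, the second splitting writes this face as

$$(\mathcal U_{11}\times S_{21})\times(\mathcal U_{12}\times S_{22}).$$

Regroup it as $(\mathcal U_{11}\times\mathcal U_{12})\times(S_{21}\times S_{22})$. The result shares its $S_2$-slice through $o$ with the first splitting, so the two agree by Lemma 3(ii). Hence the $\mathcal Z_1$-slice through $o$ is $\mathcal U_{11}*\mathcal U_{12}$. The same argument applies to the other three slices.

Translate so that $L(o)=0$, and let $\Gamma_{ij}$ be the image under $L$ of the germ of $\mathcal U_{ij}$ at $o$. The germs of the $\mathcal Z_i$-slice and the $\mathcal Z_j'$-slice have images $\Gamma_{i1}+\Gamma_{i2}$ and $\Gamma_{1j}+\Gamma_{2j}$. Since $L$ is an embedding near $o$, it identifies a neighborhood of $o$ with the product of the four germs, and the two splittings are its groupings by rows and columns. Their projections commute there. By Lemma 2, they have a common refinement on $\mathcal X$.

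*Step 4: the primes.* In both cases, the four variables $Z_{ij}$ of a common refinement are mutually independent given $Y$. Indeed, the two rows are conditionally independent, and the two entries of a row are functions of $Z_1'$ and $Z_2'$ respectively.

Choose an analytic orthogonal decomposition $Z^1,\dots,Z^k$ into non-constant variables with $k$ maximal. Then $k\le d$. Let $(Z_1',Z_2')$ be any orthogonal pair. Refining it against the pair formed by $Z^a$ and the remaining variables splits $Z^a$ into two conditionally independent parts. By maximality, one part is constant. So each $Z^a$ is a function of $Z_1'$ or of $Z_2'$.

Let $I$ collect the indices of the first kind. The diffeomorphism $(z_1',z_2')\mapsto(z^I,z^{I^c})$ is a product of two maps, so both are diffeomorphisms. Distinct sets $I$ give inequivalent variables. Finally, if another decomposition has the same property, each of the two is a grouping of the other, so they agree up to order and equivalence. ∎

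### B.4 Proof for Theorem 2

Apply Lemma 5 with $S=\mathcal X$. On the dense open set $\Omega$, each analytic pair defines complementary projections $Q_1,Q_2$ of $T=\operatorname{im}dL$. The projections of different pairs commute, so they generate a Boolean algebra.

Let $R$ be a finite product of these projections. Then $R\,dL$ equals $dL$ composed with the corresponding product of the $\Pi$'s, so it extends analytically to $\mathcal X$. Hence $R$ is either identically zero or nonzero on a dense open set. Since $\dim T=r$, at most $r$ nonzero products can be pairwise disjoint. The algebra is therefore finite. It has $k\le r$ atoms $R_1,\dots,R_k$, each of which is such a product.

We claim that each $R\,dL$ is the differential of a bounded analytic map. This holds for the empty product. Suppose that $R\,dL=d\ell$, and take any analytic pair. On $\Omega$, the form $d\ell\,\Pi_i=Q_iR\,dL$ takes values in $T_i$. By Lemma 1, $\ell=\ell_1(z_1)+\ell_2(z_2)$. Both summands are bounded and $d\ell_i=Q_iR\,dL$, which proves the claim by induction.

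Choose $\ell^a$ with $d\ell^a=R_a\,dL$, normalized so that $\int\exp(\ell^a_y)\,dP_C=1$ for each $y$. For a given pair, let $I=\{a:R_aQ_1=R_a\}$. Then $\ell^a$ is a function of $z_1$ for $a\in I$ and of $z_2$ otherwise. Moreover $L_1-\sum_{a\in I}\ell^a$ is constant.

Any set of two or more atoms is divided into two nonempty parts by some pair, and the corresponding groups of features are conditionally independent. By induction, the $Z^a=\ell^a(X)$ are mutually independent given $Y$. The normalization then forces $L_1=\sum_{a\in I}\ell^a$ and $L=\sum_a\ell^a$. Integrating out the other features under $P_C$ shows that $\sum_{a\in I}\ell^a$ is the logit map of $Z^I$. Thus $w_1=w_I$, and likewise $w_2=w_{I^c}$. ∎

### B.5 Proofs for Corollaries 1–3

*Corollary 1.* Since $dL$ is injective somewhere, the logits of each prime are non-constant. So $w_I$ depends on $z^a$ exactly when $a\in I$. The principal classifier therefore determines $I$, and by Theorem 1 it determines the pair. ∎

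*Corollary 2.* On a product space, a function of $z^I$ that is also a function of $z^J$ is a function of $z^{I\cap J}$. So a smallest $I$ exists. The classifier $w_x\setminus w_I=w_{I^c}$ is a function of $Z^{I^c}$, which is independent of $u(X)$ given $Y$. Any pair as in the statement is equivalent to $(Z^J,Z^{J^c})$ for some $J\supseteq I$, and then $J^c\subseteq I^c$. ∎

*Corollary 3.* Each block forms an orthogonal pair with the remaining blocks, so it is equivalent to some $Z^I$. Indecomposability forces $|I|=1$. The blocks parametrize $\mathcal X$, so each prime occurs exactly once. ∎
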